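# On the Exponential Bounds for the Linear Model with Two Absorbing Barriers

Claude

*Autonomous unpublished manuscript*

The two-choice linear learning model in which nonreward leaves response probability unchanged is considered, with positive learning rates and reward probabilities and with one response strictly more favorable than the other. Norman showed that the asymptotic probability of the less favorable response lies between two normalized exponential functions of its initial probability. A short, self-contained proof of this theorem is given, for equal or unequal learning rates and with constants in closed form. Norman's own constants are then recovered from Chebyshev's integral inequality. For equal learning rates they are shown to be the best constants that serve for all rates at once.

## 1. INTRODUCTION

On each of a sequence of trials a subject makes one of two responses, $A_1$ or $A_2$, and $A_i$ is rewarded with probability $\pi_i$. Let $p_n$ be the probability of $A_1$ on trial $n$, given the preceding trials, and write $q_n = 1-p_n$ and $q = 1-p$. The linear model with two absorbing barriers assumes that

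$$p_{n+1} = \begin{cases} p_n + \theta_1 q_n & \text{if } A_1 \text{ is made and rewarded (probability } \pi_1 p_n), \\ p_n - \theta_2 p_n & \text{if } A_2 \text{ is made and rewarded (probability } \pi_2 q_n), \\ p_n & \text{otherwise,} \end{cases} \tag{1}$$

where $0 < \theta_1, \theta_2, \pi_1, \pi_2 \leqslant 1$. If $E_p$ denotes expectation when $p_1 = p$, the asymptotic probability of $A_1$ is

$$\gamma(p) = \lim_{n\to\infty} E_p[p_n]. \tag{2}$$

We suppose throughout that $A_2$ is the more favorable response, in the sense that $\theta_1\pi_1 < \theta_2\pi_2$. Put

$$\theta = \theta_2, \qquad \zeta = \theta_1/\theta_2, \qquad \omega = \pi_1/\pi_2, \qquad \varphi_{x,\theta}(p) = \frac{e^{xp/\theta}-1}{e^{x/\theta}-1} \quad (x>0).$$

The main theorem of Norman (1968b, Theorem 4) asserts the existence of positive numbers $y$ and $z$, depending only on $\omega$ and $\zeta$, for which

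$$\varphi_{y,\theta}(p) \leqslant \gamma(p) \leqslant \varphi_{z,\theta}(p) \qquad \text{whenever } 0 \leqslant p \leqslant 1,\quad 0 < \theta \leqslant \min(1, 1/\zeta). \tag{3}$$

Thus, for fixed $\omega$, $\zeta$, and $p<1$, the chance of settling on the poorer response is exponentially small in $1/\theta$. Our object is a simpler proof of (3).

Norman's proof has two parts. The first compares $\gamma$ with the solutions of a functional inequality, and draws on his theory of distance diminishing operators (Norman, 1968a). The second shows that suitable exponentials satisfy that inequality. It proves that the logarithm of $(e^u-1)/u$ is convex, differentiates an auxiliary function with respect to $p$, treats $\zeta \geqslant 1$ and $\zeta \leqslant 1$ separately, and obtains $y$ and $z$ from two transcendental equations.

The model is also known as the linear reward-inaction scheme, and related bounds appear in the literature on learning automata (Lakshmivarahan and Thathachar, 1976; Narendra and Thathachar, 1989). For equal learning rates, Lamberton, Pagès, and Tarrès (2004, Corollary 1 and Theorem 2) obtained by other methods the lower bound $p^{1/(\pi_1\theta)}$ and an upper bound of order $\theta$. Oyarzun and Ruf (2014, Theorem 2.1) used a supermartingale to show that small steps make the unfavorable outcome improbable in a much wider class of models. These last results do not give the pair of bounds (3). In population genetics, two-sided exponential bounds for absorption probabilities go back to Moran (1960); see Chumley, Aydogmus, Matzavinos, and Roitershtein (2016) for an account.

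We retain Norman's plan of testing exponentials against one step of the process, together with his expression for their expected increment. The simplification lies chiefly in how that expression is estimated. Either jump in (1) can be arbitrarily short, but the sum $\theta_1 q + \theta_2 p$ of their lengths always lies between $\theta_1$ and $\theta_2$. A two-line estimate in terms of this sum gives both halves of (3), with no logarithmic convexity, division into cases, or equations to solve. Distance diminishing operators are avoided by means of a telescoping series. That device is familiar (Lamberton *et al.*, 2004, Proposition 2; Oyarzun and Ruf, 2014, Lemma 2.1), and in the form used here it does not require the martingale convergence theorem.

The whole proof of (3) is in Secs. 2 and 3, and it uses no result from the papers cited. The remaining sections are supplements. Section 4 recovers the particular constants of Norman's proof, and Sec. 5 recovers his asymptotic formula for response alternations. His results on $\gamma$ as a function of a complex variable are not considered.

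## 2. PRELIMINARIES

For a continuous function $\varphi$ on $[0,1]$, let $U\varphi(p) = E_p[\varphi(p_2)]$. By (1),

$$U\varphi(p) - \varphi(p) = \pi_1 p\,[\varphi(p+\theta_1 q) - \varphi(p)] - \pi_2 q\,[\varphi(p) - \varphi(p-\theta_2 p)]. \tag{4}$$

Let $\delta = \theta_2\pi_2 - \theta_1\pi_1$, so that $\delta > 0$.

LEMMA 1. *The limit* (2) *exists. If $\varphi$ is differentiable on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$, then $U\varphi \leqslant \varphi$ implies $\gamma \leqslant \varphi$, and $U\varphi \geqslant \varphi$ implies $\gamma \geqslant \varphi$.*

*Proof.* From (1),

$$E_p[p_n] - E_p[p_{n+1}] = \delta\, E_p[p_n q_n]. \tag{5}$$

Hence $E_p[p_n]$ decreases to a limit $\gamma(p) \geqslant 0$, and $E_p[p_nq_n] \to 0$.

The quotient $(\varphi(p)-p)/(pq)$ is continuous on $(0,1)$ and has finite limits at both ends, so its absolute value is bounded by some $K$. Then $|\varphi(p_n) - p_n| \leqslant K p_n q_n$, and therefore $E_p[\varphi(p_n)] \to \gamma(p)$.

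The sequence $E_p[\varphi(p_n)]$ starts at $\varphi(p)$. Since $E_p[\varphi(p_{n+1})] = E_p[U\varphi(p_n)]$, it is nonincreasing if $U\varphi \leqslant \varphi$ and nondecreasing if $U\varphi \geqslant \varphi$. Q.E.D.

The interpretation of $\gamma$ as an absorption probability is not needed for (3), but it is close at hand. Summing (5) gives

$$\sum_{n=1}^{\infty} E_p[p_nq_n] = \frac{p-\gamma(p)}{\delta}. \tag{6}$$

The quantities $E_p|p_{n+1}-p_n| = (\theta_1\pi_1+\theta_2\pi_2)E_p[p_nq_n]$ therefore have a finite sum, and $p_n$ converges almost surely to some $p_\infty$. By bounded convergence, $E_p[p_\infty(1-p_\infty)] = 0$ and $E_p[p_\infty] = \gamma(p)$. So $p_\infty$ is almost surely 0 or 1, and $\gamma(p) = P_p(p_\infty = 1)$.

## 3. EXPONENTIAL BOUNDS

Following Norman, let

$$V(u) = \int_0^1 e^{ut}\,dt, \qquad \text{so that} \qquad uV(u) = e^u - 1.$$

LEMMA 2. *For all $a, b \geqslant 0$,*

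$$\frac{a+b}{2} \leqslant \frac{V(a)}{V(-b)} \leqslant e^{a+b}.$$

*Proof.* Integrating $1+at \leqslant e^{at} \leqslant e^a$ and $e^{-b} \leqslant e^{-bt} \leqslant 1$ over $0 \leqslant t \leqslant 1$, we get $1 + a/2 \leqslant V(a) \leqslant e^a$ and $e^{-b} \leqslant V(-b) \leqslant 1$. The upper bound follows at once. For the lower bound,

$$(a+b)V(-b) = aV(-b) + 1 - e^{-b} \leqslant a + 1 \leqslant 2V(a). \qquad \text{Q.E.D.}$$

Write $r = \omega\zeta$, $m = \min(1,\zeta)$, and $M = \max(1,\zeta)$. Our assumption on the parameters is that $0<r<1$.

THEOREM 1. *If $\theta_1\pi_1 < \theta_2\pi_2$, then* (3) *holds with*

$$y = \frac{2}{rm}, \qquad z = \frac{\ln(1/r)}{M}.$$

*Proof.* For $x > 0$ and $0 \leqslant p \leqslant 1$, put $a = x\zeta q$ and $b = xp$. Then

$$xm \leqslant a+b \leqslant xM. \tag{7}$$

With $c = e^{xp/\theta}/(e^{x/\theta}-1) > 0$, Eq. 4 becomes

$$\begin{aligned} U\varphi_{x,\theta}(p) - \varphi_{x,\theta}(p) &= c\,[\pi_1 p\,(e^a-1) - \pi_2 q\,(1-e^{-b})] \\ &= c\,\pi_2\, x\,pq\,[\,rV(a) - V(-b)\,]. \end{aligned} \tag{8}$$

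By Lemma 2 and (7),

$$\frac{rxm}{2} \leqslant \frac{rV(a)}{V(-b)} \leqslant re^{xM}.$$

The left member equals 1 when $x=y$, and the right member equals 1 when $x=z$. Thus $U\varphi_{y,\theta} \geqslant \varphi_{y,\theta}$ and $U\varphi_{z,\theta} \leqslant \varphi_{z,\theta}$, and Lemma 1 gives (3). Q.E.D.

This completes the proof of Norman's theorem. Its corollary now takes an explicit form.

COROLLARY. *If $\theta_1\pi_1 < \theta_2\pi_2$ and $0 \leqslant p \leqslant 1$, then*

$$\gamma(p) \leqslant e^{-z(1-p)/\theta} = \left(\frac{\theta_1\pi_1}{\theta_2\pi_2}\right)^{(1-p)/\max(\theta_1,\theta_2)}.$$

*In particular, if $p<1$, then $\gamma(p) \to 0$ as $\theta \to 0$ with $\omega$ and $\zeta$ fixed.*

*Proof.* The fraction defining $\varphi_{z,\theta}(p)$ is at most 1, so adding 1 to its numerator and denominator cannot decrease it. Also $M\theta = \max(\theta_1,\theta_2)$. Q.E.D.

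## 4. SHARPER CONSTANTS

The statement of Norman's theorem leaves $y$ and $z$ unspecified, but his proof supplies better values than those of Theorem 1. To reach them we need only put the next lemma in place of Lemma 2. It is equivalent to the case $\zeta=1$ of Norman's Eq. 22. We derive it from Chebyshev's inequality for oppositely ordered functions (see Hardy, Littlewood, and Pólya, 1952), whose usual proof is included.

LEMMA 3. *For all $a, b \geqslant 0$,*

$$\frac{1}{V(-a-b)} \leqslant \frac{V(a)}{V(-b)} \leqslant V(a+b).$$

*Proof.* If $u \geqslant 0 \geqslant v$, then $(e^{us}-e^{ut})(e^{vs}-e^{vt}) \leqslant 0$ for all $s$ and $t$. Integration over the unit square gives $V(u+v) \leqslant V(u)V(v)$. Take $(u,v) = (a,\,-a-b)$ for the lower bound and $(u,v) = (a+b,\,-b)$ for the upper. Q.E.D.

THEOREM 2. *If $\theta_1\pi_1 < \theta_2\pi_2$, then* (3) *holds for any positive $y$ and $z$ that satisfy*

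$$V(-my) \leqslant r, \qquad V(Mz) \leqslant 1/r. \tag{9}$$

*When $\zeta = 1$, these conditions are also necessary for* (3) *to hold over its whole range of $p$ and $\theta$.*

*Proof.* Let $a$ and $b$ be as in the proof of Theorem 1. Since $V$ is increasing, Lemma 3 and (7) yield

$$\frac{r}{V(-mx)} \leqslant \frac{rV(a)}{V(-b)} \leqslant rV(Mx).$$

So (8) is nonnegative for $x=y$ and nonpositive for $x=z$, and Lemma 1 applies as before.

For necessity take $\theta_1=\theta_2=1$. The first reward then carries the process to a barrier, so $\gamma(p) = rp/(rp+q)$. This function has slope $r$ at 0 and slope $1/r$ at 1. The corresponding slopes of $\varphi_{x,1}$ are $1/V(x)$ and $1/V(-x)$. The three functions in (3) agree at 0 and at 1. Hence the upper bound forces $r \leqslant 1/V(z)$, and the lower bound forces $1/V(-y) \geqslant 1/r$. Q.E.D.

The function $V$ increases continuously from 0 to $\infty$ on the real line, and $V(0)=1$. There are thus unique positive $y$ and $z$ giving equality in (9). They are exactly the constants in Eqs. 24–27 of Norman (1968b).

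## 5. RESPONSE ALTERNATIONS

Let $\chi(p)$ be the expected number of trials $n$ for which the responses on trials $n$ and $n+1$ differ. Norman (1968b, Theorems 2 and 5) related $\chi$ to $\gamma$ through a functional equation, and then applied (3). The series (6) leads to the same conclusions directly.

THEOREM 3. *If $\theta_1\pi_1 < \theta_2\pi_2$, then*

$$\chi(p) = \frac{2-\theta_1\pi_1-\theta_2\pi_2}{\theta_2\pi_2-\theta_1\pi_1}\,(p-\gamma(p)).$$

*If also $0<p<1$, and $\theta \to 0$ with $\pi_1$, $\pi_2$, and $\zeta$ fixed, then $\chi(p) \sim 2p/(\theta_2\pi_2-\theta_1\pi_1)$.*

*Proof.* Given $p_n$, the probability of $A_1$ on trial $n$ followed by $A_2$ is

$$p_n[\pi_1(1-\theta_1)q_n + (1-\pi_1)q_n] = (1-\theta_1\pi_1)\,p_nq_n.$$

In the same way, the probability of $A_2$ followed by $A_1$ is $(1-\theta_2\pi_2)\,p_nq_n$. Adding these, taking expectations, and summing by (6), we obtain the first assertion. The second follows from the corollary to Theorem 1. Q.E.D.

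## REFERENCES

CHUMLEY, T., AYDOGMUS, O., MATZAVINOS, A., AND ROITERSHTEIN, A. Moran-type bounds for the fixation probability in a frequency-dependent Wright-Fisher model. arXiv:1609.00838, 2016.

HARDY, G. H., LITTLEWOOD, J. E., AND PÓLYA, G. *Inequalities.* (2nd ed.) Cambridge: Cambridge University Press, 1952.

LAKSHMIVARAHAN, S., AND THATHACHAR, M. A. L. Bounds on the convergence probabilities of learning automata. *IEEE Transactions on Systems, Man, and Cybernetics*, 1976, **6**, 756–763.

LAMBERTON, D., PAGÈS, G., AND TARRÈS, P. When can the two-armed bandit algorithm be trusted? *Annals of Applied Probability*, 2004, **14**, 1424–1454.

MORAN, P. A. P. The survival of a mutant gene under selection. II. *Journal of the Australian Mathematical Society*, 1960, **1**, 485–491.

NARENDRA, K. S., AND THATHACHAR, M. A. L. *Learning automata: An introduction.* Englewood Cliffs, New Jersey: Prentice-Hall, 1989.

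NORMAN, M. F. Some convergence theorems for stochastic learning models with distance diminishing operators. *Journal of Mathematical Psychology*, 1968, **5**, 61–101. (a)

NORMAN, M. F. On the linear model with two absorbing barriers. *Journal of Mathematical Psychology*, 1968, **5**, 225–241. (b)

OYARZUN, C., AND RUF, J. Convergence in models with bounded expected relative hazard rates. *Journal of Economic Theory*, 2014, **154**, 229–244.
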